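\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumptions}
\newcommand{\M}{{\sf M}}
\newcommand{\E}{{\sf E}}
\newcommand{\pen}{{\rm pen}}

\begin{document}

\title{The Sharp Global Rate of Space Alternating Penalized Kullback Proximal Point Algorithms for Poisson Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Space alternating versions of the EM algorithm were designed for speed, but their theory has remained asymptotic. We determine, up to an absolute constant, the worst-case convergence rate of the Space Alternating Penalized Kullback Proximal algorithm for Poisson linear models with convex, possibly nondifferentiable, block penalties. With $R\geq 3$ blocks and relaxation parameter $\beta\in(0,1]$, the worst-case optimality gap per count after $K$ sweeps is of order
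$$
\frac{\beta D+\min\{R,1/\beta\}\log K}{K},
$$
where $D$ is the initial Kullback divergence to a solution. The upper bound involves neither the dimension nor the conditioning of the system matrix, and it allows solutions on the boundary. The lower bound shows that cyclic updating can be slower than plain EM by an unbounded factor, and that decreasing $\beta$ can be harmful. The logarithm is absent for one or two blocks. Drawing the blocks at random removes the factor $\min\{R,1/\beta\}$ and, when $\beta=1$, the logarithm as well.
\end{abstract}

\section{Introduction}
\label{intro}

The EM algorithm of Dempster, Laird and Rubin (1977) has been a standard method for Poisson inverse problems since the work of Shepp and Vardi (1982). Its slow convergence has motivated two well known modifications. The space alternating (SAGE) algorithms of Fessler and Hero (1994, 1995) update one block of parameters at a time and redo the E-step after each block; see Celeux {\em et al.} (2001) for mixtures. The Kullback proximal algorithms of Chr\'etien and Hero (2000, 2008) multiply the Kullback divergence implicit in EM by a relaxation parameter $\beta$, and become faster as $\beta$ decreases.

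Chr\'etien, Hero and Perdry (2009) combined the two modifications and added nondifferentiable penalties. They proved that cluster points satisfy a Karush-Kuhn-Tucker type condition, with multipliers of unspecified sign on the boundary. This leaves open the questions that motivate the method. How many sweeps does it need? Is alternation at least as fast as EM? Do the two modifications reinforce each other?

For simultaneous updates much is now known. Zhao (2021) proved the rate $(\log p)/K$ for unpenalized EM with $p$ pixels; the underlying type of inequality goes back to Csisz\'ar and Tusn\'ady (1984). Aubin-Frankowski, Korba and L\'eger (2022) gave a mirror descent analysis, and Modrzyk, Bretin and Maxim (2026) obtained an $O(1/K)$ rate with convex penalties. These results concern one block and $\beta=1$. For several blocks, Meng (1994) and Fessler and Hero (1994) studied local rates. The global bounds for cyclic block descent of Beck and Tetruashvili (2013), Sun and Hong (2015) and Hong {\em et al.} (2017) depend on Lipschitz constants of gradients and on Euclidean radii of level sets, which have no uniform bound over Poisson models. We know of no earlier global rate for SAGE that is free of such constants.

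The present paper answers the three questions for Poisson linear models with convex penalties. Let $\Delta_K$ be the optimality gap per count after $K$ sweeps through $R$ blocks, let $D$ be the initial Kullback divergence to a solution, and put $\chi=\min\{R,1/\beta\}$. Theorem \ref{upper} states that
$$
\Delta_K\leq \frac{\beta D+4\chi\Delta_0+\frac{\chi}{2}(1+\log K)}{K}
$$
for every system matrix, every partition and every ordering of the sweeps. For $\beta=1$ the number of blocks does not appear. Theorem \ref{lower} states that the terms $\beta D$ and $\chi\log K$ are both necessary as soon as $R\geq3$. Thus SAGE keeps the guarantee of EM up to a logarithm, and this logarithm is a real loss. Moreover, with many blocks the worst case deteriorates like $1/\beta$, whereas with one block it improves like $\beta$.

Section 2 describes the model and the algorithm. Section 3 contains the two main theorems and treats the cases of two blocks and of random blocks. Section 4 specializes the results to emission tomography and mixture weights. The computation behind the lower bound is in the Appendix.

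\section{The Poisson model and its Kullback proximal algorithms}

We observe independent counts $y_i\sim{\rm Poisson}((A\theta)_i)$, where $A=(a_{ij})$ is a nonnegative matrix and $\theta\in\mathbb R_+^p$. The indices $i$ are called detectors and the indices $j$ pixels. Up to a constant, the log-likelihood is
$$
l_y(\theta)=\sum_i\bigl(y_i\log (A\theta)_i-(A\theta)_i\bigr).
$$
The pixels are partitioned into blocks $B_1,\ldots,B_R$, and the problem is to maximize $l_y(\theta)-\sum_r\pen_r(\theta)$, where $\pen_r$ depends only on the coordinates in $B_r$.

Put $N=\sum_iy_i$ and $w_i=y_i/N$. For a quantity $z$ indexed by the detectors, write $\M[z]=\sum_{i:\,y_i>0}w_iz_i$. The problem is then to minimize
$$
F(\theta)=-\M[\log A\theta]+\sum_{r=1}^RP_r(\theta),\qquad
P_r(\theta)=\frac1N\Bigl(\sum_i\sum_{j\in B_r}a_{ij}\theta_j+\pen_r(\theta)\Bigr),
$$
where $P_r=+\infty$ if a coordinate in $B_r$ is negative. We write $P=\sum_rP_r$.

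The complete data record the pixel that emitted each count. A count at detector $i$ comes from pixel $j$ with conditional probability $t_{ij}(\theta)=a_{ij}\theta_j/(A\theta)_i$. Set
$$
b_j(\theta)=\sum_{i:\,y_i>0}\frac{w_ia_{ij}}{(A\theta)_i}.
$$
The Kullback divergence between the conditional laws of the complete data, divided by $N$, is
\begin{equation}
\label{kl}
I(\theta,\bar\theta)=\sum_{i,j}w_it_{ij}(\bar\theta)\log\frac{t_{ij}(\bar\theta)}{t_{ij}(\theta)}
=\sum_j\bar\theta_jb_j(\bar\theta)\log\frac{\bar\theta_j}{\theta_j}+\M\Bigl[\log\frac{A\theta}{A\bar\theta}\Bigr],
\end{equation}
with $0\log0=0$. It is nonnegative.

\subsection{The Space Alternating Penalized Kullback-Proximal method for counts}

The following is the algorithm of Chr\'etien, Hero and Perdry (2009, Definition 2.1) for this model, with a constant relaxation parameter.

\begin{definition}
\label{algo}
An update of block $r$ replaces $\theta$ by
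\begin{equation}
\label{step}
\theta^+={\rm argmin}\bigl\{F(\theta')+\beta I(\theta',\theta)\ :\ \theta'_j=\theta_j\ \text{ for } j\notin B_r\bigr\}.
\end{equation}
A sweep updates every block exactly once, in an order that may change from one sweep to the next. The algorithm is called cyclic if the order is always $1,\ldots,R$. The point reached after $k$ sweeps is denoted by $\theta^k$.
\end{definition}

Penalized EM is the case $R=1$, $\beta=1$. For $R>1$ and $\beta=1$ one obtains SAGE with the classical complete data.

\subsection{Notations and assumptions}

The following assumptions are in force throughout.

\begin{ass}
\label{ass1}
{\rm (i) $N>0$, and the submatrix of $A$ formed by the detectors with $y_i>0$ has no zero row and no zero column.\\
(ii) Each $\pen_r$ is convex and lower semicontinuous, with values in $[0,+\infty]$.\\
(iii) The coordinates of $\theta^0$ are positive and $F(\theta^0)<+\infty$.\\
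(iv) $0<\beta\leq1$.}
\end{ass}

Condition (ii) allows $\ell_1$ and group penalties, total variation within a block, and convex constraints on a block. A known background is represented by an extra pixel constrained to equal $1$.

The function $F$ is lower semicontinuous and grows linearly, so it has a minimizer. Fix any minimizer $\theta^*$. It need not be unique and may have zero coordinates. Define
$$
\Delta(\theta)=F(\theta)-F(\theta^*),\qquad J(\theta)=I(\theta,\theta^*),
$$
$$
\Delta_k=\Delta(\theta^k),\qquad D=J(\theta^0),\qquad \chi=\min\{R,1/\beta\}.
$$
At a detector $i$ with $y_i>0$, whose index we usually omit, put
$$
u=\frac{(A\theta)_i}{(A\theta^*)_i},\qquad
v_r=\frac{\sum_{j\in B_r}a_{ij}\theta_j}{(A\theta^*)_i},\qquad
q_r=\frac{v_r}{u},\qquad
\tau_r=\sum_{j\in B_r}t_{ij}(\theta^*).
$$
Thus $q_r$ and $\tau_r$ are the shares of block $r$ at $\theta$ and at $\theta^*$, and each family sums to $1$. Values after an update carry a superscript $+$, and $\mu=\log(u^+/u)$. We also use
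$$
g(u)=u-1-\log u,\qquad \psi(\mu)=\frac{\mu^2}{2+|\mu|}.
$$
Optimality of $\theta^*$ means that $b(\theta^*)\in\partial P(\theta^*)$. Hence $P(\theta)-P(\theta^*)\geq\M[u-1]$, that is,
\begin{equation}
\label{fit}
\M[g(u)]\leq\Delta(\theta).
\end{equation}
The letters $c$, $C$, $C_0$, $C_1$ denote positive absolute constants, and $C$ may change from line to line.

\section{Non-asymptotic properties of the Kullback-Proximal iterations}

\subsection{Basic properties of a block update}

In the first three lemmas $\theta$ has positive coordinates, $F(\theta)$ is finite, and block $r$ is updated. We drop the index $r$ from $v$, $q$ and $\tau$. Inner products run over $j\in B_r$.

\begin{lemma}
\label{char}
Problem (\ref{step}) has a unique solution $\theta^+$. Among the points that agree with $\theta$ outside $B_r$, it is characterized by having positive coordinates and satisfying $\eta\in\partial P_r(\theta^+)$, where
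\begin{equation}
\label{eta}
\eta_j=(1-\beta)\,b_j(\theta^+)+\beta\,b_j(\theta)\frac{\theta_j}{\theta_j^+},\qquad j\in B_r.
\end{equation}
\end{lemma}
{\bf Proof}. By (\ref{kl}), the function to be minimized is, up to a constant,
$$
-(1-\beta)\M[\log A\theta']-\beta\sum_{j\in B_r}\theta_jb_j(\theta)\log\theta'_j+P_r(\theta').
$$
It is strictly convex in the block and lower semicontinuous. It tends to $+\infty$ at infinity and at the boundary of the orthant. The stated inclusion is its optimality condition. \hfill$\Box$

\medskip
The next lemma shows that a block with a small share cannot change a fitted mean without a substantial decrease of $F$.

\begin{lemma}
\label{descent}
We have
$$
F(\theta)-F(\theta^+)\geq\M\bigl[\max\{1,\beta/q^+\}\,\psi(\mu)\bigr],
$$
where detectors with $q^+=0$, at which $\mu=0$, contribute zero.
\end{lemma}
{\bf Proof}. By Lemma \ref{char}, $F(\theta)-F(\theta^+)\geq\M[\mu]+\langle\eta,\theta-\theta^+\rangle$. Detectors with $q^+=0$ do not see the block and may be ignored. At the others, the Cauchy-Schwarz inequality gives
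$$
\frac1{(A\theta^*)_i}\sum_{j\in B_r}a_{ij}\frac{\theta_j^2}{\theta_j^+}\geq\frac{v^2}{v^+}.
$$
Therefore
$$
F(\theta)-F(\theta^+)\geq\M\Bigl[\mu+(1-\beta)(e^{-\mu}-1)+\beta\,\frac{v(v-v^+)}{uv^+}\Bigr].
$$
Since $v^+-v=u^+-u$, we have the identity
$$
\frac{v(v-v^+)}{uv^+}=e^{-\mu}-1+\frac{(u^+-u)^2}{uu^+}\Bigl(\frac1{q^+}-1\Bigr).
$$
The quantity being averaged is thus
$$
(\mu+e^{-\mu}-1)+\beta\,(e^\mu+e^{-\mu}-2)\Bigl(\frac1{q^+}-1\Bigr).
$$
Here $e^\mu+e^{-\mu}-2\geq\mu^2\geq\psi(\mu)$. Also $\mu+e^{-\mu}-1\geq\psi(\mu)$: for $\mu\leq0$ the left side is at least $\mu^2/2$, and for $\mu\geq0$ the inequality is equivalent to $\tanh(\mu/2)\leq\mu/2$. Finally, $1+\beta(1/q^+-1)\geq\max\{1,\beta/q^+\}$. \hfill$\Box$

\medskip
We now compare the update with the solution. This is a block version, with relaxation and penalty, of the inequality used for EM by Csisz\'ar and Tusn\'ady (1984) and Zhao (2021).

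\begin{lemma}
\label{compare}
We have
\begin{equation}
\label{block}
\begin{aligned}
\beta\bigl(J(\theta)-J(\theta^+)\bigr)\geq{}&P_r(\theta^+)-P_r(\theta^*)
+\M\bigl[\tau\bigl(1-\beta\log u-(1-\beta)\log u^+\bigr)\bigr]\\
&-\M\bigl[\beta q+(1-\beta)q^++\beta\mu\bigr].
\end{aligned}
\end{equation}
\end{lemma}
{\bf Proof}. The inequality $\log z\geq1-1/z$ gives
$$
\log\frac{\theta_j^+}{\theta_j}\geq1-\log u_i-\frac{\theta_j}{\theta_j^+u_i},
\qquad
0\geq1-\log u_i^+-\frac1{u_i^+}.
$$
Combine these with weights $\beta$ and $1-\beta$, multiply by $w_it_{ij}(\theta^*)$, and sum over $i$ and $j\in B_r$. Since $\sum_iw_it_{ij}(\theta^*)/u_i=\theta_j^*b_j(\theta)$, and likewise at $\theta^+$, we get
$$
\beta\sum_{j\in B_r}\theta_j^*b_j(\theta^*)\log\frac{\theta_j^+}{\theta_j}
\geq\M\bigl[\tau\bigl(1-\beta\log u-(1-\beta)\log u^+\bigr)\bigr]-\langle\eta,\theta^*\rangle.
$$
By (\ref{kl}), the left side is $\beta(J(\theta)-J(\theta^+)+\M[\mu])$. By Lemma \ref{char},
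$$
\langle\eta,\theta^*\rangle\leq\langle\eta,\theta^+\rangle+P_r(\theta^*)-P_r(\theta^+),
$$
and (\ref{eta}) shows that $\langle\eta,\theta^+\rangle=\M[\beta q+(1-\beta)q^+]$. \hfill$\Box$

\medskip
Consider now a whole sweep, with the blocks numbered in the order of their visits. At a given detector, let $u_0,\ldots,u_R$ be the successive values of $u$, with minimum $u_{\min}$ and maximum $u_{\max}$. Let $\mu_r=\log(u_r/u_{r-1})$. Let $q_r=v_r/u_{r-1}$ and $q_r^+=v_r^+/u_r$ be the shares of block $r$ just before and just after its update. These shares are measured at different times, so they need not sum to $1$. Their excess is nevertheless bounded independently of $R$.

\begin{lemma}
\label{shares}
At every detector,
$$
\sum_{r=1}^Rq_r\leq1+\log\frac{u_0}{u_{\min}},\qquad
\sum_{r=1}^Rq_r^+\leq1+\log\frac{u_R}{u_{\min}}.
$$
\end{lemma}
{\bf Proof}. Put $S_r=v_r+\cdots+v_R$, so that $S_1=u_0$ and $S_{R+1}=0$. When block $r$ is reached, blocks $r,\ldots,R$ have not moved. Hence $u_{r-1}\geq\max\{S_r,u_{\min}\}$, and
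$$
\sum_rq_r\leq\sum_r\frac{S_r-S_{r+1}}{\max\{S_r,u_{\min}\}}
\leq\int_0^{u_0}\frac{dz}{\max\{z,u_{\min}\}}=1+\log\frac{u_0}{u_{\min}}.
$$
For the second bound, use in the same way the sums $v_1^++\cdots+v_r^+\leq u_r$. \hfill$\Box$

\subsection{The global rate}

\begin{theorem}
\label{upper}
Under Assumptions \ref{ass1}, for any ordering of the sweeps and every $K\geq1$,
\begin{equation}
\label{rate}
\Delta_K\leq\frac{\beta D+4\chi\Delta_0+\frac\chi2(1+\log K)}{K}.
\end{equation}
If $R=1$, then $\Delta_K\leq\beta D/K$.
\end{theorem}
{\bf Proof}. By Lemma \ref{descent}, $\delta_k=\Delta_{k-1}-\Delta_k$ is nonnegative. Write $J_k=J(\theta^k)$.

If $R=1$, then $\tau=q=q^+=1$, and (\ref{block}) reads $\beta(J_{k-1}-J_k)\geq\Delta_k$. Summing over $k$ proves the last assertion. For general $R$ we proceed in three steps.

A. Sum (\ref{block}) over sweep $k$. Since $\sum_r\tau_r=1$,
\begin{align*}
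\beta(J_{k-1}-J_k)\geq{}&P(\theta^k)-P(\theta^*)+\M[1-\log u_{\max}]\\
&-\M\Bigl[\beta\sum_rq_r+(1-\beta)\sum_rq_r^++\beta\log\frac{u_R}{u_0}\Bigr].
\end{align*}
By Lemma \ref{shares}, the last bracket is at most $1+\log(u_R/u_{\min})$. Moreover $P(\theta^k)-P(\theta^*)-\M[\log u_R]=\Delta_k$. Put $\ell=\sum_r|\mu_r|$ and $L_k=\M[\ell]$. As $\log(u_{\max}/u_{\min})\leq\ell$, we obtain
\begin{equation}
\label{key}
\Delta_k\leq\beta(J_{k-1}-J_k)+L_k.
\end{equation}

B. By Lemma \ref{descent} and the Cauchy-Schwarz inequality over detectors and blocks,
$$
L_k^2\leq\delta_k\,\M\Bigl[\sum_r(2+|\mu_r|)\min\{1,q_r^+/\beta\}\Bigr].
$$
Lemma \ref{shares} gives $\sum_rq_r^+\leq1+\ell$, so the bracket is at most
$$
2\min\{R,(1+\ell)/\beta\}+\ell\leq\chi(2+3\ell).
$$
Hence $L_k^2\leq\chi\delta_k(2+3L_k)$, which implies
\begin{equation}
\label{osc}
L_k\leq3\chi\delta_k+\sqrt{2\chi\delta_k}\leq(3\chi+k)\delta_k+\frac{\chi}{2k}.
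\end{equation}

C. Insert (\ref{osc}) in (\ref{key}) and sum over $k=1,\ldots,K$. Using $J_K\geq0$ and
$$
\sum_{k=1}^K\Delta_k=K\Delta_K+\sum_{k=1}^K(k-1)\delta_k,
$$
we find
$$
K\Delta_K\leq\beta D+(3\chi+1)\sum_{k=1}^K\delta_k+\frac\chi2\sum_{k=1}^K\frac1k.
$$
Since $\chi\geq1$ and $\sum_k\delta_k\leq\Delta_0$, this proves (\ref{rate}). \hfill$\Box$

\begin{corollary}
The sequence $(\theta^k)$ is bounded and each of its cluster points $\bar\theta$ is a global maximizer of the penalized likelihood. If the penalties are finite everywhere, there is a vector $\lambda\geq0$ such that $\lambda_j\bar\theta_j=0$ for all $j$ and
$$
0\in\nabla l_y(\bar\theta)-\sum_r\partial\,\pen_r(\bar\theta)+\lambda.
$$
\end{corollary}
{\bf Proof}. The level sets of $F$ are compact and $\Delta_k$ decreases to $0$. The inclusion is the optimality condition of a concave program on the orthant. \hfill$\Box$

\subsection{Sharpness of the rate}

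Let $\mathcal G(K,\bar D,\beta,R)$ be the supremum of $\Delta_K$ for the cyclic algorithm, taken over all problems with $R$ blocks that satisfy Assumptions \ref{ass1}, $D\leq\bar D$ and $\Delta_0\leq1$.

\begin{theorem}
\label{lower}
There are absolute constants $c,C_1>0$ with the following property. If $R\geq3$, $0<\beta\leq1$, $K\geq(2/\beta)^{C_1}$ and $2\leq\bar D\leq K$, then
$$
c\,\frac{\beta\bar D+\chi\log K}{K}\ \leq\ \mathcal G(K,\bar D,\beta,R)\ \leq\ \frac{\beta\bar D+\chi\log K}{K}.
$$
Moreover, there is a problem with finite polyhedral penalties, $D\leq2$ and $\Delta_0\leq1$, on which the cyclic algorithm has $\Delta_K\geq c\chi(\log K)/K$.
\end{theorem}

The example producing the logarithm has two parts. In the first, a wave travels through the blocks. The phase lag of cyclic updating keeps it rotating at constant amplitude, although the penalty pulls it towards its center. This unused pull leaves room, within the constraints of convexity, for the penalty to push down pixels that are large at the solution. Those pixels form the second part. Multiplicative updates are slow to bring them back, an effect studied for Bregman methods by Chen, Li and So (2024).

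We prescribe the trajectory and then recover the penalty by convex interpolation, as in Taylor, Hendrickx and Glineur (2017). Slowly damped rotating modes also underlie the quadratic example of Sun and Ye (2021), and orbits that keep turning into new directions go back to Baillon (1978).

Let $\phi$ be uniform on $[0,2\pi]$, and let $\nu$ be an independent exponential variable with mean $V$. Define the random functions
\begin{equation}
\label{wave}
\begin{gathered}
x(t)=1+\tfrac12\cos(\phi+2\pi t-\nu\log t),\qquad U(t)=\frac1R\sum_{l=0}^{R-1}x(t-l/R),\\
Y(t)=\frac{1-\beta}{U(t)}+\frac{\beta\,x(t-1)}{x(t)\,U(t-1/R)}-1,
\end{gathered}
\end{equation}
and put
$$
d(t,t')=\Bigl|\frac1t-\frac1{t'}\Bigr|\,\min\Bigl\{1,\Bigl|\log\frac{t'}t\Bigr|\Bigr\}.
$$
The following lemma is proved in the Appendix.

\begin{lemma}
\label{wavelemma}
There is an absolute constant $C_0\geq4$ with the following property. For every $R\geq3$ and $\beta\in(0,1]$, one can choose $V>0$, $\gamma\in[\chi/20000,\chi]$ and a deterministic function $W$ such that, for all $t,t'\geq C_0\chi^4$ with $t-t'\in\mathbb Z$,
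\begin{gather}
0\leq W(t)\leq2\gamma/t,\label{wa}\\
W(t')-W(t)-\E\bigl[Y(t)(x(t')-x(t))\bigr]\geq\frac\gamma4\,d(t,t'),\label{wb}\\
W(t)+\E\bigl[Y(t)(1-x(t))\bigr]\leq-\frac{3\gamma}{4t}.\label{wc}
\end{gather}
\end{lemma}

{\bf Proof of Theorem \ref{lower}}. The upper bound follows from (\ref{rate}) once $\log K\geq9$. For the lower bound it suffices to treat the two terms separately. Both examples use a recursion of the form
\begin{equation}
\label{rec}
\beta(s_{k-1}-s_k)=c_k\,s_k(1-s_k).
\end{equation}
If $|c_k|\leq\beta/2$, the map $s\mapsto s+(c_k/\beta)s(1-s)$ is an increasing bijection of $(0,1)$, so (\ref{rec}) determines $s_k\in(0,1)$ from $s_{k-1}\in(0,1)$. It can be rewritten in either of the forms
\begin{equation}
\label{rec2}
\begin{aligned}
1-\beta+\beta\,\frac{s_{k-1}}{s_k}&=1+c_k(1-s_k),\\
1-\beta+\beta\,\frac{1-s_{k-1}}{1-s_k}&=1-c_ks_k.
\end{aligned}
\end{equation}

A. {\em The term $\beta\bar D$.} Take one detector with one count, and two pixels $(z_+,z_-)$ in each block. All entries of $A$ equal $1$. Let $G=\beta\bar D/(4K)$. The penalty of a block is $Gz_-$ on the segment $\{z\geq0:z_++z_-=1/R\}$ and $+\infty$ elsewhere. Start each block at $(s_0,1-s_0)/R$ with $s_0=e^{-\bar D}$. The solution is $(1,0)/R$ in each block, so $D=\bar D$ and $\Delta_0\leq G\leq1$.

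By Lemma \ref{char} and (\ref{rec2}), after $k$ sweeps each block is at $(s_k,1-s_k)/R$, where $s_k$ obeys (\ref{rec}) with $c_k=-G$. Therefore $s_K\leq s_0(1-G/\beta)^{-K}\leq e^{-\bar D/2}\leq1/2$, and
$$
\Delta_K=G(1-s_K)\geq\frac{\beta\bar D}{8K}.
$$

B. {\em The term $\chi\log K$: the suppressed pixels.} Take $V,\gamma,W$ from Lemma \ref{wavelemma}, and now set
$$
T=\lceil C_0\beta^{-4}\rceil,\qquad G=\frac{\gamma\log K}{4K},\qquad \alpha=\frac\gamma\beta\log K.
$$
Note that $1/20000\leq\gamma\leq\chi\leq1/\beta$, so that $T\geq C_0\chi^4$. If $C_1$ is large enough, the hypothesis on $K$ implies
\begin{equation}
\label{large}
T+1\leq K,\qquad \frac{KG^2}{\beta^2}\leq\frac18,\qquad \frac{2K}{(T+2)\log K}\geq K^{9/10},\qquad \alpha\geq30.
\end{equation}
Fix a block $r$. For $k=0,\ldots,K$ put
$$
t_k=T+k+\frac rR,\qquad c_k=\frac{\gamma}{2t_k}-G.
$$
The sequence $(c_k)$ is decreasing, and
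\begin{equation}
\label{squares}
\sum_{k=1}^K\frac{c_k^2}{\beta^2}\leq\frac{\gamma^2}{4\beta^2T}+\frac{KG^2}{\beta^2}\leq\frac14.
\end{equation}
We may thus define $s_k$ by (\ref{rec}), starting from $s_0=1/4$. Define $Q_k$ by $Q_K=0$ and $Q_k-Q_{k-1}=c_k(s_k-s_{k-1})$. Since $Q_{k-1}-Q_k=c_k^2s_k(1-s_k)/\beta$, we have $0\leq Q_k\leq1/16$.

\medskip
{\bf Claim}. {\em We have $s_K\leq1/4$ and, for all $k,k'\in\{0,\ldots,K\}$,}
\begin{equation}
\label{trap}
Q_{k'}-Q_k-c_k(s_{k'}-s_k)\geq-\frac\gamma8\,d(t_k,t_{k'}).
\end{equation}

{\bf Proof of the claim}. Let $o_k=s_k/(1-s_k)$ and $e_k=c_k/\beta$. For $k\geq1$ we have $|e_k|\leq1/2$, and (\ref{rec}) gives
$$
\log\frac{o_{k-1}}{o_k}=\log\bigl(1+e_k(1-s_k)\bigr)-\log(1-e_ks_k)\geq e_k-e_k^2.
$$
With $o_0=1/3$ and (\ref{squares}), this yields $s_k\leq\exp(-\sum_{l=1}^ke_l)$.

Suppose that $c_k<0$, which means $t_k>2K/\log K$. Then, by (\ref{large}),
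$$
\sum_{l=1}^kc_l\geq\frac\gamma2\log\frac{t_k}{T+2}-KG\geq\frac\gamma5\log K,
$$
so $s_k\leq e^{-\alpha/5}$. This applies to $k=K$ and shows that $s_K\leq1/4$.

The increment $s_k-s_{k-1}$ is positive only if $c_k<0$, and it is then at most $(G/\beta)e^{-\alpha/5}=\alpha e^{-\alpha/5}/(4K)\leq1/(8K)$. The left side of (\ref{trap}) equals
$$
-\sum_{\min\{k,k'\}<l\leq\max\{k,k'\}}|c_l-c_k|\,(s_l-s_{l-1}).
$$
It is therefore at least
$$
-\frac\gamma2\Bigl|\frac1{t_k}-\frac1{t_{k'}}\Bigr|\,\frac{|k-k'|}{8K}.
$$
Finally, $t_K\leq2K$ implies $|k-k'|/K\leq2\min\{1,|\log(t_{k'}/t_k)|\}$. \hfill$\Box$

\medskip
C. {\em Interpolation inequalities.} Put $Z_k=W(t_k)+Q_k+G/2$. By (\ref{wa}) and the bounds above, $G/2\leq Z_k\leq1$. Adding (\ref{wb}) and (\ref{trap}) gives, for $k\neq k'$,
\begin{equation}
\label{int1}
Z_k+\E\bigl[Y(t_k)(x(t_{k'})-x(t_k))\bigr]+c_k(s_{k'}-s_k)<Z_{k'}.
\end{equation}
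Taking $k'=K$ in (\ref{trap}) gives $Q_k+c_k(s_K-s_k)\leq\gamma/(8t_k)$. Also $c_k(1-s_K)\leq\gamma/(2t_k)-3G/4$. Adding these two bounds to (\ref{wc}), we get
\begin{equation}
\label{int2}
Z_k+\E\bigl[Y(t_k)(1-x(t_k))\bigr]+c_k(1-s_k)<0.
\end{equation}
As $r$, $k$ and $k'$ vary, (\ref{int1}) and (\ref{int2}) form a finite family of strict inequalities between expectations of bounded variables. By the law of large numbers, there is a finite sample $(\phi_i,\nu_i)_{1\leq i\leq n}$ for which they all hold, with the same numbers $Z_k$, when $\E$ is replaced by the sample mean. Write $x_i,U_i,Y_i$ for the corresponding functions (\ref{wave}).

\medskip
D. {\em The problem.} There are detectors $0,1,\ldots,n$, with $y_0=n$ and $y_i=1$ for $i\geq1$. Thus $w_0=1/2$ and $w_i=1/(2n)$. Each block has $n+2$ pixels $z=(z_1,\ldots,z_n,z_+,z_-)$. Pixel $z_i$ is seen only by detector $i$, with coefficient $1$. The pixels $z_\pm$ are seen only by detector $0$, with coefficient $n$. In block $r$ define the points
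$$
z^k=\frac1R\bigl(x_1(t_k),\ldots,x_n(t_k),s_k,1-s_k\bigr),\qquad z^*=\frac1R(1,\ldots,1,1,0),
$$
and the affine functions
\begin{align*}
\Lambda_k(z)={}&\frac{Z_k}{2R}+\frac1{2n}\sum_{i=1}^nY_i(t_k)(z_i-z_i^k)\\
&+\frac{c_k}2\bigl((1-s_k)(z_+-z_+^k)-s_k(z_--z_-^k)\bigr).
\end{align*}
The penalty of the block is
$$
\pen_r=N\max\{0,\Lambda_0,\ldots,\Lambda_K\}.
$$
By (\ref{int1}) and $Z_k>0$, the maximum at $z^k$ is attained by $\Lambda_k$. By (\ref{int2}), the penalty vanishes at $z^*$. The point $\theta^*$ whose blocks all equal $z^*$ has zero penalty and satisfies $A\theta^*=y$, so it is a solution. For every $\theta\geq0$ with $A\theta>0$,
\begin{equation}
\label{gap}
\Delta(\theta)=\M[g(u)]+\frac1N\sum_r\pen_r(\theta).
\end{equation}

Start each block at its point $z^0$. We check by induction on the updates that sweep $k$ moves block $r$ from $z^{k-1}$ to $z^k$. For this move, $u=u^+=1$ at detector $0$, while $u=U_i(t_k-1/R)$ and $u^+=U_i(t_k)$ at detector $i\geq1$. By (\ref{wave}) and (\ref{rec2}), the vector (\ref{eta}) has coordinates
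$$
\eta_i=\frac{1+Y_i(t_k)}{2n},\qquad \eta_+=\frac{1+c_k(1-s_k)}2,\qquad \eta_-=\frac{1-c_ks_k}2.
$$
This is the gradient of the linear part of $P_r$ plus $\nabla\Lambda_k$, so it belongs to $\partial P_r(z^k)$. Lemma \ref{char} completes the induction.

At $\theta^0$ every $u$ lies in $[1/2,3/2]$, where $g\leq1/5$. Hence (\ref{gap}) gives $\Delta_0\leq1/5+1/2\leq1$. Moreover $t_{ij}(\theta^*)\leq4t_{ij}(\theta^0)$ for all $i,j$, so $D\leq\log4\leq2$. After $K$ sweeps, (\ref{gap}) and $Z_K\geq G/2$ give
$$
\Delta_K\geq\frac G4=\frac{\gamma\log K}{16K}.
$$
Since $\gamma\geq\chi/20000$, the theorem follows. \hfill$\Box$

\begin{rem}
{\rm Take $\beta=1$ in the last example. Penalized EM solves $R$ block problems of the same form per iteration, and from the same starting point its gap is at most $2/K$ by Theorem \ref{upper}. The gap of cyclic SAGE is at least $c(\log K)/K$. The two algorithms are thus separated on one and the same problem, already with three blocks.}
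\end{rem}

\begin{rem}
{\rm Chr\'etien and Hero (2008) raised the problem of choosing the relaxation parameter. In the range of Theorem \ref{lower}, and with $R\geq1/\beta$, the worst case is of order $(\beta\bar D+\beta^{-1}\log K)/K$. This expression is smallest at $\beta=\min\{1,(\log K/\bar D)^{1/2}\}$. In particular, a constant $\beta<1$ improves the order of the worst case only when $\bar D$ is large compared with $\log K$.}
\end{rem}

\subsection{Two blocks and random blocks}

The restriction $R\geq3$ in Theorem \ref{lower} is necessary. Two blocks also play a special role in Euclidean alternating minimization; see Beck (2015).

\begin{theorem}
\label{two}
For the cyclic algorithm with $R=2$,
$$
\Delta_K\leq\frac{2\beta D+5+C\Delta_0}{K}.
$$
\end{theorem}
{\bf Proof}. Add (\ref{block}) for the two updates of sweep $k$. Since $\tau_1+\tau_2=1$ and $q_1^++q_2=1$, the result is
\begin{equation}
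\label{twosum}
\begin{aligned}
\beta(J_{k-1}-J_k)\geq\Delta_k&+\beta\,\M[q_1^+-q_1-\tau_2\mu_1]\\
&-(1-\beta)\,\M[q_2^+-q_2-\tau_1\mu_2].
\end{aligned}
\end{equation}
We show that the last two terms nearly telescope. Let $f_1,f_2$ vanish at $0$ and have derivatives $f_1'(z)=\max\{1,z\}^{-2}$ and $f_2'(z)=(1-z)_+$. On $\mathbb R_+$ they take values in $[0,2]$ and $[0,1/2]$ respectively. We claim that, for any update and any detector,
\begin{equation}
\label{exact}
\begin{aligned}
|\mu-f_1(v^+)+f_1(v)|&+|q^+-q-f_2(v^+)+f_2(v)|\\
&\leq\tfrac12g(u)+C\psi(\mu).
\end{aligned}
\end{equation}
The left side is at most $|\mu|+7/2$. This proves (\ref{exact}) if $|\mu|\geq1$. It also proves it if $|\mu|<1$ and $u\geq13$, because $g(13)>9$.

In the remaining case, let $z$ run from $v$ to $v^+$ and put $s=z+u-v$, so that $0\leq z\leq s$. The two differences in (\ref{exact}) are the integrals, with respect to $ds/s$, of
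$$
1-sf_1'(z)\qquad\text{and}\qquad 1-z/s-s(1-z)_+.
$$
These are bounded in absolute value by $|s-1|$ and $2|s-1|$. Since $|s-u|\leq26|\mu|$, the left side of (\ref{exact}) is at most $3|\mu|\,|u-1|+78\mu^2$. Now $g(u)\geq(u-1)^2/26$ and $\psi(\mu)\geq\mu^2/3$ in this case, so (\ref{exact}) follows.

Apply (\ref{exact}) to both updates in (\ref{twosum}). By (\ref{fit}) and Lemma \ref{descent}, the total error is at most $\Delta_{k-1}/2+C\delta_k$. The increments of $f_1$ and $f_2$ telescope over the sweeps and contribute at most $5/2$. Thus
$$
\sum_{k=1}^K\Delta_k\leq\beta D+\frac52+\frac12\sum_{k=0}^{K-1}\Delta_k+C\Delta_0,
$$
and the theorem follows because $(\Delta_k)$ is nonincreasing. \hfill$\Box$

\medskip
The factor $\chi$ is due to the deterministic order. To remove it we draw the blocks at random, as Nesterov (2012) did for Euclidean coordinate descent and Hanzely and Richt\'arik (2021) did under relative smoothness.

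\begin{theorem}
\label{random}
Perform $KR$ updates (\ref{step}) on independent, uniformly distributed blocks, and let $\hat\theta$ be the resulting point. Then
$$
\E\,\Delta(\hat\theta)\leq\frac{\beta D+3\Delta_0+(1-\beta)^2\log(K+1)}{K}.
$$
\end{theorem}
{\bf Proof}. Fix the current point $\theta$. Let $\theta^{(r)}$ be the result of updating block $r$ from $\theta$, with associated quantities $\mu_r$ and $q_r^+$, and let $\delta^{(r)}=F(\theta)-F(\theta^{(r)})$. We have
\begin{gather*}
P_r(\theta^{(r)})=P_r(\theta)-\delta^{(r)}+\M[\mu_r],\\
q_r^+-q_r=(1-q_r)(1-e^{-\mu_r})\leq(1-q_r)\mu_r.
\end{gather*}
Substituting in (\ref{block}) gives
\begin{align*}
\beta\bigl(J(\theta)-J(\theta^{(r)})\bigr)+\delta^{(r)}\geq{}&P_r(\theta)-P_r(\theta^*)+\M[\tau_r-q_r-\tau_r\log u]\\
&+(1-\beta)\M[(q_r-\tau_r)\mu_r].
\end{align*}
All the shares $q_r$ now refer to the same point, so the first line on the right sums over $r$ to $\Delta(\theta)$.

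Put $\bar\delta=\sum_r\delta^{(r)}$. We have $|\mu|\leq\psi(\mu)+\sqrt{2\psi(\mu)}$, $|q_r-\tau_r|\leq1$ and $\sum_r(q_r-\tau_r)^2\leq2$. By the Cauchy-Schwarz inequality and Lemma \ref{descent},
$$
\M\Bigl[\sum_r|q_r-\tau_r|\,|\mu_r|\Bigr]\leq\bar\delta+2\sqrt{\bar\delta}.
$$
Let $\bar\Delta_m$ and $\bar J_m$ be the expectations of $\Delta$ and $J$ after $m$ updates, and let $d_m=\bar\Delta_m-\bar\Delta_{m+1}\geq0$. Taking expectations and using Jensen's inequality,
\begin{align*}
\bar\Delta_m&\leq\beta R(\bar J_m-\bar J_{m+1})+2Rd_m+2(1-\beta)\sqrt{Rd_m}\\
&\leq\beta R(\bar J_m-\bar J_{m+1})+(m+1+3R)d_m+\frac{(1-\beta)^2R}{m+1+R}.
\end{align*}
Sum over $0\leq m<KR$. The left sides add up to $KR\,\bar\Delta_{KR}+\sum_m(m+1)d_m$, and $\sum_m(m+1+R)^{-1}\leq\log(K+1)$. Dividing by $KR$ gives the result. \hfill$\Box$

\section{Application: Sparse emission tomography and mixture weights}

Consider the weighted $\ell_1$ penalty $\sum_j\lambda_j|\theta_j|$ with $\lambda_j\geq0$, and put $\omega_j=(\sum_ia_{ij}+\lambda_j)/N$. For $\beta=1$, the update of block $r$ is
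\begin{equation}
\label{sage}
\theta_j^+=\theta_j\,b_j(\theta)/\omega_j,\qquad j\in B_r.
\end{equation}
With one pixel per block and no penalty, this is the first of the maximum likelihood SAGE algorithms of Fessler and Hero (1995), in the absence of background.

\begin{corollary}
\label{pet}
Start (\ref{sage}) at $\theta_j^0=1/(p\omega_j)$. For every system matrix, every partition and every ordering of the sweeps,
$$
\Delta_K\leq\frac{4\log p+\frac12(1+\log K)}{K}.
$$
After $KR$ updates on random blocks, the expected gap is at most $3(\log p)/K$.
\end{corollary}
{\bf Proof}. By optimality, $\theta_j^*b_j(\theta^*)=\omega_j\theta_j^*$. These numbers sum to $1$, so $P(\theta^*)=1=P(\theta^0)$. By (\ref{kl}),
$$
D+\Delta_0=\sum_j\omega_j\theta_j^*\log(p\,\omega_j\theta_j^*)\leq\log p.
$$
Apply Theorems \ref{upper} and \ref{random} with $\beta=\chi=1$. \hfill$\Box$

\medskip
The number of sweeps sufficient for a given accuracy can thus be fixed before the data are seen. By (\ref{fit}), the same bounds control the error of the fitted means.

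The corollary also applies to the weights of a mixture of $p$ known densities, fitted to $N$ observations. Let $a_{ij}$ be the value of density $j$ at observation $i$, and let $y_i=1$. Multiplying $A$ by a small constant leaves $b$ unchanged, so we may choose $\lambda_j\geq0$ to make every $\omega_j$ equal to $1$. Then (\ref{sage}) is the weight update of the component-wise EM algorithm of Celeux {\em et al.} (2001). Its iterates need not sum to $1$, but normalizing them can only decrease $F$. Hence, from uniform weights, the average log-likelihood of the normalized iterate is within the bound of Corollary \ref{pet} of its maximum.

\section{Conclusion}

For Poisson linear models with convex block penalties and at least three blocks, the worst-case rate of the cyclic Space Alternating Penalized Kullback Proximal algorithm is of order $(\beta D+\min\{R,1/\beta\}\log K)/K$. The first term is the bound for the simultaneous method. The second is the cost of cyclic alternation, and it grows as the proximal term is weakened. With random blocks and $\beta=1$, the order of the EM guarantee is recovered.

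The example giving the logarithm uses large blocks and a polyhedral penalty depending on $K$. We do not know whether the logarithm is needed in Corollary \ref{pet}. The analysis does not cover nonconvex penalties such as SCAD, relaxation parameters above $1$, or the variants of SAGE that reassign background counts to the pixel being updated.

\section{Appendix: The rotating wave}

{\bf Proof of Lemma \ref{wavelemma}}.

A. {\em Expansion of $Y$.} Let $X(\xi)=1+\frac12\cos\xi$. For $0\leq h\leq1$ and $0\leq\epsilon\leq1/2$ put
$$
X_h=X\bigl(\xi-2\pi h-\nu\log(1-h\epsilon)\bigr),
$$
and define
$$
U^+=\frac1R\sum_{l=0}^{R-1}X_{l/R},\qquad U^-=\frac1R\sum_{l=1}^{R}X_{l/R},
$$
$$
H(\xi,\nu,\epsilon)=\frac{1-\beta}{U^+}+\frac{\beta X_1}{X_0U^-}-1.
$$
Then $Y(t)=H(\phi+2\pi t-\nu\log t,\nu,1/t)$. At $\epsilon=0$ we have $U^+=U^-=1$ and $X_1=X_0$, so $H=0$. Let
$$
\kappa=\frac{\cot(\pi/R)}{2R}.
$$
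Since $R\geq3$, we have $1/11\leq\kappa\leq1/6$. (For $R=2$ this coefficient vanishes.) The identity
$$
\sum_{l=0}^{R-1}l\sin\Bigl(\xi-\frac{2\pi l}R\Bigr)=\frac R2\Bigl(\cot\frac\pi R\,\cos\xi-\sin\xi\Bigr)
$$
shows that, at $\epsilon=0$,
$$
\partial_\epsilon U^+=\frac\nu2\Bigl(\frac{\sin\xi}{2R}-\kappa\cos\xi\Bigr),\qquad
\partial_\epsilon X_1=-\frac\nu2\sin\xi,
$$
and $\partial_\epsilon U^-=\partial_\epsilon U^++\partial_\epsilon X_1/R$. Consequently
\begin{equation}
\label{expand}
H=\frac{\epsilon\nu}2\bigl(\kappa\cos\xi-m(\xi)\sin\xi\bigr)+\rho,
\qquad m(\xi)=\frac1{2R}+\beta\Bigl(\frac1{X(\xi)}-\frac1R\Bigr),
\end{equation}
where $\rho$ is the first order Taylor remainder in $\epsilon$. All of $X_h$, $U^+$, $U^-$ lie in $[1/2,3/2]$. Hence $\partial_\epsilon^2H$ and $\partial_\xi\partial_\epsilon^2H$ are bounded by $C(1+\nu)^2$, uniformly in $R$ and $\beta$, and
\begin{equation}
\label{remainder}
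|\rho|+|\partial_\xi\rho|+\epsilon|\partial_\epsilon\rho|\leq C(1+\nu)^2\epsilon^2.
\end{equation}

The function $m$ is even and takes values in $[1/(3\chi),5/(2\chi)]$. The number $\bar m=2\E[m(\phi)\sin^2\phi]$ lies in the same interval. We choose
$$
V=\frac{\kappa}{4\bar m},\qquad \gamma=\frac{\kappa V}{16}=\frac{\bar mV^2}4=\frac{\kappa^2}{64\bar m}.
$$
Then $V\leq\chi$ and $\chi/20000\leq\gamma\leq\chi$.

Since $t-t'$ is an integer and $\phi$ is uniform, the common phase $2\pi t$ can be absorbed into $\phi$ without changing any expectation in the lemma. We use the variable $\sigma=\log t$ and put
$$
\xi=\phi-\nu\sigma,\qquad \epsilon=e^{-\sigma},\qquad \tilde x(\sigma)=X(\xi).
$$
The two terms of (\ref{expand}) become functions $Y_0(\sigma)$ and $\rho(\sigma)$. Write $\sigma'=\log t'=\sigma+h$, where now $h$ is any real number.

\medskip
B. {\em The main term.} Averaging first over $\phi$, and using that $m$ is even, we find
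\begin{gather}
\E\bigl[Y_0(\sigma)(1-\tilde x(\sigma))\bigr]=-\frac{\kappa V}{8t}=-\frac{2\gamma}t,\label{center}\\
\E\bigl[Y_0(\sigma)(\tilde x(\sigma')-\tilde x(\sigma))\bigr]=-\frac1{8t}\,\E\bigl[\kappa\nu(1-\cos\nu h)+\bar m\nu\sin\nu h\bigr].\label{chord}
\end{gather}
Let $\zeta=(1+V^2h^2)^{-2}\in(0,1]$. For the exponential law,
$$
\E[\nu\cos\nu h]=V(1-V^2h^2)\zeta\leq V\zeta,\qquad \E[\nu\sin\nu h]=2V^2h\zeta.
$$
So (\ref{chord}) is at most $-(\gamma/t)(2(1-\zeta)+h\zeta)\leq-(\gamma/t)\min\{h,2\}$. It follows that
\begin{equation}
\label{main}
\begin{aligned}
\frac\gamma{t'}-\frac\gamma t-\E\bigl[Y_0(\sigma)(\tilde x(\sigma')-\tilde x(\sigma))\bigr]
&\geq\frac\gamma t\bigl(e^{-h}-1+\min\{h,2\}\bigr)\\
&\geq\frac\gamma3\,d(t,t').
\end{aligned}
\end{equation}
The last inequality is clear for $h\geq2$. For $h\leq2$ it follows from
$$
e^{-h}-1+h\geq|1-e^{-h}|\,\frac{|h|}{2+|h|}.
$$
For $h\geq0$ this is a consequence of $e^{-h}-1+h\geq\psi(h)$, and for $h\leq0$ of $e^{|h|}-1\geq|h|+h^2/2$.

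\medskip
C. {\em The remainder.} By (\ref{remainder}),
$$
|\rho(\sigma)|+|\rho'(\sigma)|\leq C(1+\nu)^3e^{-2\sigma}.
$$
Also $|\tilde x'|\leq\nu/2$ and $\E(1+\nu)^4\leq C\chi^4$. Define
$$
W(t)=\frac\gamma t+W_1(\log t),\qquad W_1(\sigma)=-\int_\sigma^\infty\E[\rho(s)\tilde x'(s)]\,ds.
$$
Both $|W_1(\sigma)|$ and $\E|\rho(\sigma)|$ are at most $C\chi^4/t^2$. As $t\geq C_0\chi^4$ and $\gamma\geq1/20000$, a large absolute $C_0$ makes each of them at most $\gamma/(8t)$. This gives (\ref{wa}) and, with (\ref{center}), also (\ref{wc}).

The left side of (\ref{wb}) is the left side of (\ref{main}) plus
\begin{align*}
\Xi&=W_1(\sigma')-W_1(\sigma)-\E\bigl[\rho(\sigma)(\tilde x(\sigma')-\tilde x(\sigma))\bigr]\\
&=\int_\sigma^{\sigma'}\E\bigl[(\rho(s)-\rho(\sigma))\,\tilde x'(s)\bigr]\,ds.
\end{align*}
If $|h|\leq1$, the second expression gives $|\Xi|\leq C\chi^4|t^{-2}-t'^{-2}|\,|h|$. If $|h|>1$, the first gives $|\Xi|\leq C\chi^4\max\{t^{-2},t'^{-2}\}\leq C\chi^4|t^{-2}-t'^{-2}|$. In both cases
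$$
|\Xi|\leq C\chi^4\Bigl(\frac1t+\frac1{t'}\Bigr)d(t,t')\leq\frac\gamma{12}\,d(t,t'),
$$
provided $C_0$ is large enough. Together with (\ref{main}), this proves (\ref{wb}). \hfill$\Box$

\end{document}
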